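# Sample Limits of Sparse-Aware Functional Networks: Sharp Rates Below $L_2$ and a Logarithmic Obstruction in $L_2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse-aware networks approximate nonlinear functionals from finitely many values of the input function. This work asks how accurate they can be with $m$ samples when their size is unrestricted. The inputs lie in the weighted $\ell_1$ class $A_1^\alpha$ of a bounded orthonormal dictionary, and the functionals are $\beta$-Hölder in $L_p$. For $p<2$, we show that independent random samples give error of exact order $m^{-\beta(\alpha+1/2)}$ for every such dictionary. No $m$ linear measurements do better. For $p=2$ and the trigonometric dictionary, this rate is impossible: every choice of points loses a factor of at least $(\log m)^{0.15\beta}$. More generally, for that dictionary, function values are as powerful as arbitrary linear measurements if and only if $p<2$ or $p=\infty$. The lower bound follows from a property of all underdetermined nonuniform Fourier matrices. It also rules out universal discretization at proportional sparsity.

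## 1 Introduction

Neural networks are now widely used to approximate maps whose inputs are functions. Such a network has two budgets, the number of its parameters and the number of measurements it receives. The second is often the harder to increase, since each measurement may require a sensor or a simulation.

Li, Huang, Feng, Zhou and Kutyniok (2026) showed that sparsity reduces both budgets. Their main example is the class

$$A_1^\alpha(\mathcal D_N)=\Big\{\sum_{i\le N}c_iu_i:\ \sum_{i\le N}i^\alpha|c_i|\le1\Big\}.$$

For $\alpha>3/2$, they approximate functionals that are $\beta$-Hölder in $L_2$ from $m$ random samples. Expressed in $m$, their error is $m^{-\beta(2\alpha-3)/4}$ up to logarithms. Results in sampling recovery improve the exponent to $\beta(\alpha+1/2)$, again up to logarithms, while general linear measurements attain that exponent with no logarithm. Is the remaining loss an artifact of the proofs, a cost of random points, or a cost of point evaluation itself?

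The answer depends on the norm in which the functional is continuous. The **contributions** are the following.

- *Sharp rate below $L_2$.* For $1\le p<2$, every $\alpha>0$ and every bounded orthonormal dictionary, random samples attain the optimal order $m^{-\beta(\alpha+1/2)}$ uniformly over the class (Theorem 3).
- *An obstruction for every sampling set.* For the trigonometric dictionary in any dimension and $2\le p<\infty$, no points attain the rate of linear measurements. At $p=2$ the loss is at least a power of $\log m$ (Theorem 4 and Corollary 5).
- *A lower bound for universal discretization.* Unless almost $N$ points are used, discretizing all $s$-sparse trigonometric polynomials requires $m\gtrsim s(\log m)^{0.3}$ (Corollary 6).
- *The role of uniformity.* For each fixed input, random samples attain the rate without logarithms also at $p=2$ (Theorem 7).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the main results, Section 5 treats sampling schemes, and Section 6 lists what remains open. All proofs are in the appendices.

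## 2 Related works

### 2.1 Approximation of functionals

Rates in terms of network size go back to Mhaskar and Hahm (1997), and were developed for deep ReLU networks by Song et al. (2023). Li et al. (2026) added a sparse encoder acting on point samples. The present paper concerns the number of samples, so its lower bounds hold for every architecture.

### 2.2 Sampling recovery

For the trigonometric dictionary, $A_1^\alpha$ is a weighted Wiener class. Nonlinear recovery of such classes was studied by Jahn, Ullrich and Voigtlaender (2023), Dai and Temlyakov (2024), and Moeller et al. (2025). The last of these gives the $L_2$ error $(m/\log^3m)^{-\alpha-1/2}$. See Moeller (2026) for Gelfand and sampling numbers of these classes, and Burstein, Iosevich and Krause (2026) for recent restricted isometry bounds.

To our knowledge, earlier lower bounds for optimally placed points do not exceed the order of the Gelfand widths. The bound $m\gtrsim s\log(N/4s)$ for instance-optimal recovery (Moeller et al., 2025) contains no logarithm when $N\asymp s$.

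For Hilbert spaces whose widths decay like $m^{-r}$ with $r>1/2$, function values attain the order of the widths in $L_2$ (Dolbeault, Krieg and Ullrich, 2023). For Sobolev classes, Krieg and Sonnleitner (2024) showed that random points are optimal when the error is measured with an integrability exponent below that of the class. Theorem 3 has a similar form but uses no geometry of the domain.

### 2.3 Proportional subsets of orthonormal systems

Talagrand (1998) showed that a bounded orthonormal system of $N$ functions has a proportional subset on whose span the $L_1$ and $L_2$ norms agree up to $\sqrt{\log N\log\log N}$. Bourgain observed that $\sqrt{\log N}$ is necessary for the Walsh system; see Guédon et al. (2008). That argument uses the many subgroups of $\mathbb F_2^n$.

For integer frequencies, the classical substitute for a subgroup is a parallelepiped carrying the product $\prod_j(1+z_j)$ (Fournier and Pigno, 1983). We use this idea together with the cube lemma of Szemerédi (1969). These tools treat subsets of a grid. The new step in Theorem 4 is the passage to arbitrary points, with exact vanishing and only $(1+\delta)m$ frequencies.

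## 3 Preliminaries and Background

### 3.1 Notations

Let $\nu$ be a probability measure on a compact set $\Omega$. For functions, $\|\cdot\|_p$ is the $L_p(\nu)$ norm, and for vectors it is the $\ell_p$ norm.

Throughout, $\mathcal D_N=\{u_i\}_{i\le N}\subset C(\Omega)$ is real and orthonormal, with $|u_i|\le B$. Up to scaling, this is the assumption in Section 6.1 of Li et al. (2026). We write $F=A_1^\alpha(\mathcal D_N)$ with $\alpha>0$. Unless stated otherwise, $N\ge2m$, which includes the choice $N=2m$ made in their proofs. Implied constants never depend on $m$, $N$ or the sample points.

The *trigonometric dictionary* on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ consists of $1$, $\sqrt2\cos(2\pi k\cdot x)$ and $\sqrt2\sin(2\pi k\cdot x)$, with one $k$ from each pair $\pm k\ne0$. It is ordered by nondecreasing $\|k\|_\infty$.

### 3.2 Functional networks with a measurement budget

Let $0<\beta\le1$, and let $\mathcal H_p^\beta$ be the set of functionals with $|\mathcal P(f)-\mathcal P(g)|\le\|f-g\|_p^\beta$. For a continuous linear map $I:C(\Omega)\to\mathbb R^m$, define

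$$\mathcal E_p(I)=\sup_{\mathcal P\in\mathcal H_p^\beta}\ \inf_\Phi\ \sup_{f\in F}|\mathcal P(f)-\Phi(If)|,\qquad r_p(I)=\sup\{\|f\|_p:f\in F,\ If=0\}.$$

Here $\Phi$ ranges over ReLU networks of any size. When $If=f|\xi$ is evaluation at $\xi=(\xi_1,\dots,\xi_m)$, we write $\mathcal E_p(\xi)$ and $r_p(\xi)$. The next lemma is the usual radius-of-information argument (Novak and Woźniakowski, 2008), adapted to networks.

**Lemma 1.** *We have $\mathcal E_p(I)=2^{\beta-1}r_p(I)^\beta$. Moreover, every map $\Phi$ has error at least $\frac12r_p(I)^\beta$ on the single functional $\mathcal P(f)=\|f\|_p^\beta$.*

### 3.3 General linear measurements

Define the Gelfand width and the sampling width by

$$d_{m,p}=\inf_Ir_p(I),\qquad \varrho_{m,p}=\inf_\xi r_p(\xi).$$

The latter agrees with the nonlinear sampling number of $F$ up to a factor of 2. The following benchmark is standard, and we include a short proof.

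**Lemma 2.** *For $1\le p\le2$ we have $d_{m,p}\asymp m^{-\alpha-1/2}$. For the trigonometric dictionary and $2\le p\le\infty$ we have $d_{m,p}\asymp m^{-\alpha-1/p}$.*

## 4 Optimal rates of approximating nonlinear functionals

### 4.1 Random samples are optimal below $L_2$

**Theorem 3.** *Let $1\le p<2$, and let $\xi_1,\dots,\xi_m$ be independent with law $\nu$. Then*

$$\big(\mathbb E\,r_p(\xi)^p\big)^{1/p}\le C(\alpha,p,B)\,m^{-\alpha-1/2}.$$

*Consequently,*

$$\mathbb E\,\mathcal E_p(\xi)\asymp\inf_I\mathcal E_p(I)\asymp m^{-\beta(\alpha+1/2)}.$$

The suprema over inputs and functionals lie inside the expectation, so one draw serves all of them.

The proof, in Appendix B, uses neither coherence nor a restricted isometry property. One group of samples suppresses the first dictionary elements. A second group then forces every function that vanishes on the samples to satisfy a bound slightly weaker than weak $L_2$.

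### 4.2 No samples are optimal for $2\le p<\infty$

Put $\kappa_p=1/p-\log_2(4/\pi)$. Then $\kappa_2=0.1514\ldots$, and $\kappa_p>0$ for $p<2.869\ldots$

**Theorem 4.** *Consider the trigonometric dictionary on $\mathbb T^d$, and fix $0<\delta\le1$ and $2\le p<\infty$. There is a function $\Theta(m)\to\infty$ with the following property. For all large $m$ and any $m$ points, some nonzero $f=\sum_{i\le(1+\delta)m}c_iu_i$ vanishes at these points and satisfies*

$$\|f\|_p\ge\Theta(m)\,m^{-1/p}\,\|c\|_1.$$

*If $\kappa_p>0$, one may take $\Theta(m)=(\log m)^\sigma$ for any fixed $0<\sigma<\kappa_p$.*

For comparison, the kernel of a typical Gaussian $m\times2m$ matrix satisfies $\|c\|_2\lesssim m^{-1/2}\|c\|_1$. At $p=2$, Theorem 4 says that no Fourier matrix of this shape has that property, wherever its nodes are placed.

The proof, in Appendix C, uses a feature that separates samples from general measurements: a function vanishing on $\xi$ still does so after multiplication by another function. This lets us localize null functions and then combine them along an additive pattern.

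**Corollary 5.** *For the trigonometric dictionary, every $d\ge1$, every $\alpha>0$ and $1\le p\le\infty$,*

$$\varrho_{m,p}\asymp d_{m,p}\quad\Longleftrightarrow\quad p<2\ \text{ or }\ p=\infty.$$

*For $2\le p<\infty$ we have $\varrho_{m,p}\gtrsim\Theta(m)\,d_{m,p}$. In particular, for every sampling set $\xi$ and every map $\Phi$,*

$$\sup_{f\in F}\big|\,\|f\|_2^\beta-\Phi(f|\xi)\big|\gtrsim\Big(m^{-\alpha-1/2}(\log m)^{0.15}\Big)^\beta.$$

**Remark (adaptive points).** The lower bounds also hold for deterministic adaptive sampling. Apply them to the points chosen when the input is zero.

**Remark (infinite dictionaries).** Theorem 3 and Corollary 5 remain true for $N=\infty$. The lower bounds follow by inclusion, and the deterministic upper bounds have the same proofs. For Theorem 3, fix $\xi$ and choose finitely many $u_i$ whose sample vectors span those of the whole dictionary. Truncations of a null function can be corrected within their span, with corrections tending to zero. Hence $r_p(\xi)$ increases to its value at $N=\infty$, and monotone convergence applies.

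## 5 Sample size requirements for deterministic and random schemes

### 5.1 Deterministic sampling

The analysis of Li et al. (2026) rests on universal discretization, which for $p=2$ reads

$$C_1\|f\|_2^2\le\frac1m\sum_{j=1}^mf(\xi_j)^2\le C_2\|f\|_2^2\quad\text{for all $s$-term combinations $f$ of }\mathcal D_N.\tag{1}$$

**Corollary 6.** *Consider the trigonometric dictionary with $N\ge(1+\delta)m$, and let $m\ge m_0(d,\delta)$. If (1) holds, then*

$$m\ge\big(1+\sqrt{C_2/C_1}\big)^{-2}\,s\,(\log m)^{0.3}.$$

Thus $m=0.99N$ points cannot support sparsity proportional to $N$. Gaussian measurements do so at every fixed ratio $m/N$.

### 5.2 Random sampling for a fixed input

The function in Theorem 4 depends on the sampling set. The next result shows that it must.

**Theorem 7.** *For any bounded orthonormal dictionary and independent samples with law $\nu$, there are continuous maps $R_\xi:\mathbb R^m\to F$ such that*

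$$\sup_{f\in F}\mathbb E\,\|f-R_\xi(f|\xi)\|_2^2\le C(\alpha,B)\,m^{-2\alpha-1}.$$

*Hence, for every $\mathcal P\in\mathcal H_2^\beta$, the map $\mathcal P\circ R_\xi$ has expected error $O(m^{-\beta(\alpha+1/2)})$ at each input.*

The map $R_\xi$ consists of $O(\log m)$ projected gradient steps, each on a fresh batch of samples. Each projection is a weighted soft thresholding, so the method is close to the unrolled encoder of Li et al. (2026).

### 5.3 Discussion

Table 1 compares the rates.

*Table 1: Error on $A_1^\alpha$ for $\beta=1$. For general $\beta$, raise each entry to the power $\beta$.*

| Norm | Measurements | Error | Source |
|---|---|---|---|
| $p\le2$ | optimal linear | $\asymp m^{-\alpha-1/2}$ | classical |
| $p\le2$ | random points, $\alpha>3/2$ | $\tilde O(m^{-(2\alpha-3)/4})$ | Li et al. (2026) |
| $p\le2$ | random points | $\lesssim(m/\log^3m)^{-\alpha-1/2}$ | Moeller et al. (2025) |
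| $p<2$ | random points | $\asymp m^{-\alpha-1/2}$ | **Theorem 3** |
| $p=2$ | any points, trigonometric | $\gtrsim m^{-\alpha-1/2}(\log m)^{0.15}$ | **Corollary 5** |
| $p=2$ | random points, fixed input | $\lesssim m^{-\alpha-1/2}$ | **Theorem 7** |

For the trigonometric dictionary, the ratio $\varrho_{m,2}/d_{m,2}$ therefore lies between two positive powers of $\log m$. The logarithms in the known upper bounds may be reduced, but they cannot be removed.

## 6 Conclusion and future work

We have found the exact sample rate for functionals that are Hölder in $L_p$ with $p<2$. For the trigonometric dictionary, we have also determined all $p$ for which samples match general linear measurements.

We have not determined the exact power of the logarithm at $p=2$, and we do not claim that $\kappa_2$ is optimal. When $\kappa_p\le0$, the proof relies on Szemerédi's theorem and gives only an unbounded gap. The lower bound concerns frequencies ordered by size, so it does not settle the hyperbolic-cross ordering for $d\ge2$. Finally, we have not optimized the size of the networks.

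## Appendix A. Proofs of Section 3

**Proof of Lemma 1.** Write $r=r_p(I)$, and let $f\in F\cap\ker I$. The inputs $f$, $-f$ and $0$ give the same data. The functional $g\mapsto\|g+f\|_p^\beta$ takes the values $(2\|f\|_p)^\beta$ and $0$ at $\pm f$. The functional $g\mapsto\|g\|_p^\beta$ takes the values $\|f\|_p^\beta$ and $0$ at $f$ and $0$. Both lower bounds follow.

For the upper bound, fix $\mathcal P$ and $\varepsilon>0$. Since $F$ is convex and symmetric, two of its elements with equal data are at distance at most $2r$. By compactness, there is $\lambda$ such that

$$\mathcal P(g)+\lambda\|If-Ig\|_1\ge\mathcal P(f)-(2r+\varepsilon)^\beta\qquad(f,g\in F).$$

For a sufficiently fine finite net $G\subset F$, the ReLU network $\Phi(y)=\min_{g\in G}\{\mathcal P(g)+\lambda\|y-Ig\|_1\}$ therefore satisfies

$$-(2r+\varepsilon)^\beta\le\Phi(If)-\mathcal P(f)\le\varepsilon.$$

Add the constant $\frac12(2r)^\beta$ and let $\varepsilon\to0$. ∎

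**Proof of Lemma 2.** We use the Kashin–Garnaev–Gluskin theorem (Foucart and Rauhut, 2013, Chapter 10). For $1\le l\le L$, it gives a subspace of $\mathbb R^L$ of codimension at most $l$ on which $\|c\|_2\le C\sqrt{\log(eL/l)/l}\,\|c\|_1$.

Measure $c_1,\dots,c_n$, and spend $\lfloor n2^{-j\alpha}\rfloor$ measurements on the block $2^jn<i\le2^{j+1}n$ for each $j\ge0$. This uses $O(n)$ measurements. If $f\in F$ has zero data, its $j$-th block has $\ell_2$ norm at most

$$C\sqrt{(j+1)2^{j\alpha}/n}\,(2^jn)^{-\alpha}.$$

For blocks with no measurement, this follows from $\|c\|_2\le\|c\|_1$. Summing gives $\|f\|_2\lesssim n^{-\alpha-1/2}$. Also $\|f\|_\infty\le Bn^{-\alpha}$, and Hölder's inequality yields all the upper bounds.

Conversely, $\ker I$ contains orthonormal functions $\phi_1,\dots,\phi_m$ in the span of $u_1,\dots,u_{2m}$. The function $K=\sum_j\phi_j^2$ satisfies $K\le2mB^2$ and $\int K\,d\nu=m$. For a standard Gaussian combination $f=\sum_ic_iu_i$ of the $\phi_j$,

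$$\mathbb E\|f\|_1=\sqrt{2/\pi}\int\sqrt K\,d\nu\gtrsim\sqrt m,\qquad\mathbb E\|c\|_1\le2m.$$

So some nonzero null function has $\|f\|_1\gtrsim m^{-1/2}\|c\|_1$. Dividing it by $(2m)^\alpha\|c\|_1$ puts it in $F$, which proves the lower bound for $p\le2$.

For $p\ge2$, choose $x_0$ with $K(x_0)\ge m$ and take $f=\sum_j\phi_j(x_0)\phi_j$. Then $\|f\|_\infty\ge K(x_0)\ge\|c\|_1/\sqrt2$. Nikolskii's inequality $\|f\|_\infty\lesssim m^{1/p}\|f\|_p$ for trigonometric polynomials of degree $O(m^{1/d})$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

Fix an even integer $q$ with $\alpha q\ge4$ and $8/q<2-p$. For $n\in\mathbb N$, put $\omega_i=\max(1,i/n)^\alpha$. Then $\sum_i\omega_i^{-q/2}\le2n$.

### B.1 Suppressing the first dictionary elements

We use the multilevel Monte Carlo operator analyzed in $L_2$ by Krieg (2019). Here we need bounds in $L_q$.

**Lemma 8.** *There is an integer $D=D(\alpha,q,B)$ with the following property. For $n=2^J\le N$, one can build from at most $2Dn$ independent samples a linear operator $Q$ on $C(\Omega)$ such that $Qf=f$ whenever $f$ vanishes at these samples, and*

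$$\big(\mathbb E\|Qu_i\|_q^q\big)^{1/q}\le C\min(1,i/n)^\alpha\qquad(i\le N).$$

*Proof.* Let $K_l(x,y)=\sum_{i\le l}u_i(x)u_i(y)$, and let $P_l$ be the projection with this kernel. From $Dl$ fresh samples, define

$$\widehat P_lg(x)=\frac1{Dl}\sum_tg(\xi_t)K_l(x,\xi_t).$$

Rosenthal's inequality for independent centered variables states that

$$\mathbb E\Big|\sum_tX_t\Big|^q\le C_q\Big[\Big(\sum_t\mathbb EX_t^2\Big)^{q/2}+\sum_t\mathbb E|X_t|^q\Big].$$

It gives

$$\mathbb E|(\widehat P_l-P_l)g(x)|^q\le C_q\Big[(Dl)^{-q/2}\Big(\int g^2K_l(x,\cdot)^2d\nu\Big)^{q/2}+(Dl)^{1-q}\int|g|^q|K_l(x,\cdot)|^qd\nu\Big].$$

The kernel is symmetric, with $|K_l|\le B^2l$ and $\int K_l(x,\cdot)^2d\nu\le B^2l$. By Hölder's inequality,

$$\Big(\int g^2K_l(x,\cdot)^2d\nu\Big)^{q/2}\le(B^2l)^{q/2-1}\int|g|^qK_l(x,\cdot)^2d\nu.$$

Integrating in $x$ and taking $D$ large, we obtain

$$\mathbb E\|(\widehat P_l-P_l)g\|_q^q\le C_q\big[(B^2/D)^{q/2}+(B^2/D)^{q-1}\big]\|g\|_q^q\le2^{-\alpha q}\|g\|_q^q.\tag{2}$$

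Set $Q_{-1}=\mathrm{Id}$ and $Q_j=(\mathrm{Id}-\widehat P_{2^j})Q_{j-1}$ for $0\le j\le J$, using independent batches. Then $Q=Q_J$ fixes every function that vanishes at all these samples.

Since $Q_{j-1}u_i-u_i$ lies in the range of $P_{2^j}$,

$$Q_ju_i=\mathbf 1_{\{i>2^j\}}u_i+(P_{2^j}-\widehat P_{2^j})Q_{j-1}u_i.$$

By (2), the numbers $e_j=(\mathbb E\|Q_ju_i\|_q^q)^{1/q}$ satisfy $e_{-1}\le B$ and

$$e_j\le B\mathbf 1_{\{i>2^j\}}+2^{-\alpha}e_{j-1}.$$

They are therefore bounded by $B/(1-2^{-\alpha})$, and they shrink by the factor $2^{-\alpha}$ at every step with $2^j\ge i$. ∎

### B.2 A covering bound

The next lemma is a weighted form of Maurey's empirical method.

**Lemma 9.** *Let $\bar\nu$ be a probability measure, let $v_i\in L_q(\bar\nu)$, and put $\mu_i=\max(1,\|v_i\|_{L_q(\bar\nu)})$. Let*

$$H=\Big\{\sum_ia_iv_i:\ \sum_i\omega_i|a_i|\le1\Big\}.$$

*For all real $s,\tau>0$, there is a finite set $G$ that approximates every element of $H$ within $C_qs^{-1/2}$ in $L_q(\bar\nu)$ and satisfies*

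$$\log|G|\le3\tau s+C_q\tau^{-q/2}\sum_i\mu_i^q\omega_i^{-q/2}.$$

*Proof.* Put $\Delta_i=1/(s\mu_i^2)$. Round each $a_i$, independently and without bias, to one of its two neighboring multiples of $\Delta_i$. The result $\tilde a_i$ satisfies $\mathbb E|\tilde a_i|=|a_i|$ and $\operatorname{Var}\tilde a_i\le\Delta_i|a_i|$. Since $L_q$ has type 2,

$$\mathbb E\Big\|\sum_i(\tilde a_i-a_i)v_i\Big\|_{L_q(\bar\nu)}^2\le C_q\sum_i\Delta_i|a_i|\mu_i^2\le C_q/s.$$

By Markov's inequality, some outcome has squared error at most $3C_q/s$ and also $\sum_i\omega_i|\tilde a_i|\le3$. We may thus take

$$G=\Big\{\sum_i\Delta_ib_iv_i:\ b\in\mathbb Z^N,\ \sum_i\omega_i|b_i|/\mu_i^2\le3s\Big\}.$$

Its size is at most

$$e^{3\tau s}\prod_i\sum_{b\in\mathbb Z}e^{-\tau\omega_i|b|/\mu_i^2}=e^{3\tau s}\prod_i\Big(1+\frac2{e^{\tau\omega_i/\mu_i^2}-1}\Big).$$

Take logarithms and use $e^x-1\ge x^{q/2}/(q/2)!$. ∎

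### B.3 Completion of the proof

Since $r_p(\xi)\le1$, we may assume $m\ge2D+1$. Let $n$ be the largest power of two with $(2D+1)n\le m$. Build $Q$ from the first $2Dn$ samples, and call the next $n$ samples $x_1,\dots,x_n$. Put

$$v_i=Qu_i/\min(1,i/n)^\alpha,$$

so that $\mathbb E\|v_i\|_q^q\le C$. Define $H$ as in Lemma 9, and let $H_0$ consist of its elements that vanish at $x_1,\dots,x_n$.

Suppose that $f=\sum_ic_iu_i\in F$ vanishes on $\xi$. Then

$$n^\alpha f=n^\alpha Qf=\sum_ia_iv_i,\qquad a_i=n^\alpha\min(1,i/n)^\alpha c_i.$$

Since $\omega_i|a_i|=i^\alpha|c_i|$, we have $n^\alpha f\in H_0$. It therefore suffices to prove that $\mathbb E\sup_{h\in H_0}\|h\|_p^p\lesssim n^{-p/2}$.

We use the double sampling argument of Vapnik and Chervonenkis. Draw independent copies $x_1',\dots,x_n'$. Let $\nu_n$ and $\nu_n'$ be the two empirical measures, and let $\bar\nu$ be their average. For $t>0$,

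$$\mathbb E\sup_{h\in H_0}\nu(|h|>t)\le\mathbb E\sup_{h\in H_0}\nu_n'(|h|>t).$$

Condition on $Q$ and on the unordered pairs $\{x_j,x_j'\}$. This fixes the set $G$ of Lemma 9, while the orders within the pairs remain independent and uniform. For $g\in G$, put

$$S_g=\{|g|>t/2\},\qquad X_g=\tfrac n2\,\nu_n'(S_g)-2n\,\nu_n(S_g).$$

A pair with zero, one or two points in $S_g$ contributes to $\mathbb Ee^{X_g}$ the factor $1$, $\frac12(e^{1/2}+e^{-2})$ or $e^{-3/2}$, respectively. Each factor is at most 1. Jensen's inequality then gives $\mathbb E\max_gX_g\le\log|G|$.

Given $h\in H_0$, take its approximant $g\in G$ and let $U=\{|g-h|>t/2\}$. Then $\{|h|>t\}\subset S_g\cup U$. Moreover, $\nu_n(S_g)=\nu_n(U)$, because $h(x_j)=0$. Hence

$$\nu_n'(|h|>t)\le\nu_n'(U)+4\nu_n(U)+\frac{2X_g}n\le C(t\sqrt s)^{-q}+\frac2n\max_{g\in G}X_g.$$

Now remove the conditioning. Since $\mathbb E\mu_i^q\le1+\mathbb E\|v_i\|_q^q\le C$, Lemma 9 yields

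$$\mathbb E\sup_{h\in H_0}\nu(|h|>t)\lesssim(t\sqrt s)^{-q}+\frac{\tau s}n+\tau^{-q/2}.$$

For $\lambda\ge1$, take $t=\lambda/\sqrt n$, $\tau=\lambda^{4/q}$ and $s=n\lambda^{-2+4/q}$. The right side is then $O(\lambda^{-2+8/q})$. Integrating over the levels gives

$$\mathbb E\sup_{h\in H_0}\|h\|_p^p\lesssim n^{-p/2}\Big(1+\int_1^\infty\lambda^{p-3+8/q}\,d\lambda\Big)\lesssim n^{-p/2}.$$

This proves the first assertion. The second follows from Lemmas 1 and 2 and Jensen's inequality. ∎

## Appendix C. Proofs of Section 4.2

### C.1 The cube lemma

**Lemma 10** (after Szemerédi, 1969). *Let $\Lambda\subset\mathbb Z_M$ have density at least $\rho$, and suppose that $(6/\rho)^{2^J}\le M$. Then there are $t_0,h_1,\dots,h_J\in\mathbb Z_M$ such that the $2^J$ elements $t_0+\mathbf n\cdot h$, $\mathbf n\in\{0,1\}^J$, are distinct and lie in $\Lambda$.*

*Proof.* Start with $\Lambda_0=\Lambda$. We construct $\Lambda_{j+1}=\Lambda_j\cap(\Lambda_j-h_{j+1})$ so that $|\Lambda_j|\ge2M(\rho/2)^{2^j}$ at every step. For $j\le J$, this bound and the hypothesis give $|\Lambda_j|\ge2\cdot3^j$.

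We have $\sum_h|\Lambda_j\cap(\Lambda_j-h)|=|\Lambda_j|^2$. The at most $3^j$ values $h=\sum_{i\le j}\epsilon_ih_i$ with $\epsilon_i\in\{0,\pm1\}$ contribute at most half of this sum. Some other value $h_{j+1}$ therefore gives $|\Lambda_{j+1}|\ge|\Lambda_j|^2/(2M)$, which continues the induction. The excluded values ensure that the subset sums are distinct. Take any $t_0\in\Lambda_J$. ∎

### C.2 Proof of Theorem 4

Write $e(t)=e^{2\pi\mathrm it}$ and $\|g\|_A=\sum_k|\hat g(k)|$. The degree of a polynomial is the largest $\|k\|_\infty$ in its spectrum. We work with complex polynomials until the end of Step 4.

Let $M$ be the least odd integer with $M^d\ge(1+\delta/2)m$. Fix $0<\eta<1/2$ with $(1+2\eta)^d(1+\delta/2)<1+\delta$. For large $m$, every real polynomial of degree at most $(M-1)/2+\eta M$ is a combination of the $u_i$ with $i\le(1+\delta)m$.

*Step 1: null functions with a peak.* Let $\mathcal T$ be the space of polynomials of degree at most $(M-1)/2$, and let $\Gamma=M^{-1}\mathbb Z^d/\mathbb Z^d$. Restriction to $\Gamma$ is an isometry from $\mathcal T\subset L_2$ onto $\mathbb C^\Gamma$ with normalized counting measure.

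Let $Y\subset\mathcal T$ be the subspace vanishing on $\xi$. Then $\dim Y\ge M^d-m\ge2\gamma M^d$, where $2\gamma=\delta/(2+\delta)$.

For $y\in\Gamma$, take the element of $\mathcal T$ that equals the indicator of $y$ on $\Gamma$, and let $\chi_y$ be its orthogonal projection onto $Y$. Then

$$\|\chi_y\|_\infty\le\|\chi_y\|_A\le M^{d/2}\|\chi_y\|_2\le1.\tag{3}$$

The numbers $\chi_y(y)$ are the diagonal entries of an orthogonal projection. They lie in $[0,1]$ and sum to $\dim Y$, so at least $\gamma M^d$ of them are at least $\gamma$. Some grid line $y_t=y_0+te_1/M$, $t\in\mathbb Z_M$, therefore has at least $\gamma M$ indices with $\chi_{y_t}(y_t)\ge\gamma$. Call these indices good.

*Step 2: localization.* Fix a smooth $\phi\ge0$ with compact support in $(-\eta,\eta)^d$ and integral 1. Set

$$W(x)=M^{-d}\sum_k\phi(k/M)\,e(k\cdot x).$$

For large $M$ we have $W(0)\ge1/2$. Summing by parts twice gives $|W(te_1/M)|\le C|t|^{-2}$, where $|t|$ is the distance from $t$ to $0$ in $\mathbb Z_M$.

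Choose a large constant $R$, and greedily select an $R$-separated set $\Lambda_*$ of at least $\gamma M/(2R)$ good indices. If $R$ is large enough, then

$$\sum_{t'\in\Lambda_*\setminus\{t\}}|W(y_t-y_{t'})|\le\gamma/4\qquad(t\in\Lambda_*).\tag{4}$$

For $t\in\Lambda_*$, define $\psi_t(x)=\chi_{y_t}(x)\,W(x-y_t)$. Each $\psi_t$ vanishes on $\xi$ and has degree at most $(M-1)/2+\eta M$.

*Step 3: many of the $\psi_t$ are almost translates of each other.* A direct computation gives

$$\hat\psi_t(k)=M^{-d}e(-k\cdot y_t)\,G_t(k/M),\qquad G_t(v)=\sum_l\hat\chi_{y_t}(l)\,e(l\cdot y_t)\,\phi(v-l/M).$$

Each $G_t$ is supported in $[-1,1]^d$. By (3), $\|G_t\|_{C^r}\le\|\phi\|_{C^r}$ for every $r$.

By Kolmogorov and Tikhomirov (1959), a ball of $C^r([-1,1]^d)$ is covered by $\exp(C_r\varepsilon^{-d/r})$ sets of uniform diameter at most $\varepsilon$. So for every $r\in\mathbb N$ and $0<\varepsilon\le1$, there is $\Lambda\subset\Lambda_*$ with

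$$|\Lambda|\ge M\exp(-C_r\varepsilon^{-d/r}),\qquad\|G_t-G_{t'}\|_\infty\le\varepsilon\quad(t,t'\in\Lambda).\tag{5}$$

*Step 4: combining along a pattern.* Let $T(z)=\sum_{\mathbf n\in S}a_{\mathbf n}z^{\mathbf n}$ be a nonzero trigonometric polynomial in $J$ unimodular variables. Suppose that $t(\mathbf n)=t_0+\mathbf n\cdot h$ maps $S\subset\mathbb Z^J$ injectively into $\Lambda$. Put

$$g_z=\sum_{\mathbf n\in S}a_{\mathbf n}z^{\mathbf n}\psi_{t(\mathbf n)}.$$

Replacing every $G_{t(\mathbf n)}$ by one fixed member of this family, we get

$$|\hat g_z(k)|\le M^{-d}\Big(\|\phi\|_\infty\big|T\big(z_1e(-k_1h_1/M),\dots,z_Je(-k_1h_J/M)\big)\big|+\varepsilon\|a\|_1\Big).$$

Average over $z$ with respect to Haar measure, and sum over the at most $(2M)^d$ frequencies. This shows that some $z$ satisfies

$$\|g_z\|_A\lesssim\|T\|_1+\varepsilon\|a\|_1.$$

Next consider the matrix $(\psi_{t'}(y_t))_{t,t'\in t(S)}$. Its diagonal entries are at least $\gamma/2$. By (3) and (4), its off-diagonal part has absolute row and column sums at most $\gamma/4$, and hence $\ell_p$ operator norm at most $\gamma/4$. Therefore, for every $z$,

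$$\Big(\sum_{y\in\Gamma}|g_z(y)|^p\Big)^{1/p}\ge\frac\gamma4\|a\|_p.$$

The Marcinkiewicz inequality $M^{-d}\sum_{y\in\Gamma}|g(y)|^p\le C\|g\|_p^p$, valid for polynomials of degree at most $M$, now gives $\|g_z\|_p\gtrsim m^{-1/p}\|a\|_p$.

Let $f=\sum_ic_iu_i$ be the real or imaginary part of $g_z$, whichever has the larger $L_p$ norm. It vanishes on $\xi$. Its cosine and sine coefficients at a frequency $k\neq0$ have absolute sum at most $2|\hat f(k)|$, so $\|c\|_1\le\|f\|_A\le\|g_z\|_A$. We conclude that

$$\frac{\|f\|_p}{\|c\|_1}\ge c(d,\delta,p)\,m^{-1/p}\,\frac{\|a\|_p}{\|T\|_1+\varepsilon\|a\|_1}.\tag{6}$$

*Step 5: cubes.* Suppose that $\kappa_p>0$. Take $\varepsilon=1/\log M$ and $r>d$ in (5). The largest $J$ allowed by Lemma 10 satisfies

$$(\log M)^{1-d/r}\lesssim2^J\le\log M.$$

Let $T=\prod_{j\le J}(1+z_j)$. Then $\|a\|_p=2^{J/p}$, $\|T\|_1=(4/\pi)^J$ and $\varepsilon\|a\|_1\le1$. The last fraction in (6) is therefore at least

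$$\tfrac12\,2^{J\kappa_p}\gtrsim(\log m)^{(1-d/r)\kappa_p}.$$

Choosing $r$ with $(1-d/r)\kappa_p>\sigma$ proves the quantitative assertion.

*Step 6: progressions.* For general $p$, fix $\ell\in\mathbb N$ and take $\varepsilon=1/\ell$ and $r=1$ in (5). The density of $\Lambda$ is then bounded below independently of $M$. By Szemerédi's theorem (1975), once $M$ exceeds a threshold depending only on $\ell$ and this density, $\Lambda$ contains an arithmetic progression of $2\ell-1$ distinct elements.

Let $T=\sum_{|n|<\ell}(1-|n|/\ell)z^n$ be the Fejér kernel. Then $\|T\|_1=1$, $\|a\|_1=\ell$ and $\|a\|_p\ge\ell^{1/p}/2$. The last fraction in (6) is at least $\ell^{1/p}/4$. Since $\ell$ is arbitrary and the threshold does not depend on $\xi$, the theorem follows. ∎

### C.3 Proof of Corollary 5

The case $p<2$ follows from Theorem 3 and Lemma 2.

For $2\le p<\infty$, apply Theorem 4 with $\delta=1$. The function $f/((2m)^\alpha\|c\|_1)$ lies in $F$, so

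$$r_p(\xi)\ge2^{-\alpha}\Theta(m)\,m^{-\alpha-1/p}$$

for every $\xi$ and all large $m$. Lemmas 1 and 2 give the stated bounds.

For $p=\infty$, sample on the grid $M^{-1}\mathbb Z^d$, where $M$ is the largest odd integer with $M^d\le m$. If $f\in F$ vanishes there, its Fourier coefficients sum to zero on each residue class modulo $M$. Each class contains exactly one frequency with $\|k\|_\infty<M/2$. Hence

$$\|f\|_\infty\le\|f\|_A\le2\sum_{\|k\|_\infty>M/2}|\hat f(k)|\le2\sqrt2\sum_{i>M^d}|c_i|\lesssim m^{-\alpha}.$$

This matches Lemma 2. ∎

## Appendix D. Proofs of Section 5

**Proof of Corollary 6.** Take $f$ from Theorem 4 with $p=2$ and $\sigma=0.15$. Sort its coefficients by decreasing magnitude and split them into blocks of size $s$, so that $f=f_0+f_1+\cdots$. Each coefficient in a later block is at most the mean magnitude in the preceding block. Thus

$$\sum_{l\ge1}\|f_l\|_2\le\|c\|_1/\sqrt s.$$

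On $\xi$ we have $f_0=-\sum_{l\ge1}f_l$, so (1) gives $\|f_0\|_2\le\sqrt{C_2/C_1}\,\|c\|_1/\sqrt s$. Consequently,

$$m^{-1/2}(\log m)^{0.15}\le\frac{\|f\|_2}{\|c\|_1}\le\big(1+\sqrt{C_2/C_1}\big)s^{-1/2}.\qquad∎$$

**Proof of Theorem 7.** Let $\mathcal K=\{w:\sum_ii^\alpha|w_i|\le1\}$, let $c\in\mathcal K$ be the coefficient vector of $f$, and start from $w^{(0)}=0$.

At stage $j\ge1$, put $n=2^j$ and use $Dn$ fresh samples, where $D$ is a constant chosen below. With $g=f-\sum_iw_i^{(j-1)}u_i$, define

$$y_i=w_i^{(j-1)}+\frac1{Dn}\sum_tg(\xi_t)u_i(\xi_t).$$

Let $w^{(j)}$ be the Euclidean projection of $y$ onto $\mathcal K$. It depends continuously on the sampled values.

Write $z=y-c$ and $h=w^{(j)}-c$. Given the earlier stages, $z$ has mean zero. The projection property gives $\|h\|_2^2\le\langle z,h\rangle$.

In this proof, let $q=2+2/\alpha$. With $\omega_i=\max(1,i/n)^\alpha$, we have

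$$\sum_i\omega_i^{2-q}\le2n,\qquad\sum_i\omega_i|h_i|\le\sqrt n\|h\|_2+2n^{-\alpha}.$$

Put $Z=\big(n^{-1}\sum_i\omega_i^{2-q}|z_i|^q\big)^{1/q}$. Hölder's inequality with exponents $q$, $q/(q-2)$ and $q$ gives

$$\langle z,h\rangle\le Z\Big(\sum_i\omega_i|h_i|\Big)^{1-2/q}\big(\sqrt n\|h\|_2\big)^{2/q}\le Z\big(\sqrt n\|h\|_2+2n^{-\alpha}\big).$$

It follows that $\|h\|_2^2\le3nZ^2+2n^{-2\alpha-1}$.

The quantity $Z$ is a norm of a centered empirical mean. Apply symmetrization, and then Jensen's and Khintchine's inequalities to the random signs. Conditionally on the earlier stages, this yields

$$\mathbb EZ^2\le\frac{8qB^2}{(Dn)^2}\,\mathbb E\sum_tg(\xi_t)^2=\frac{8qB^2\|g\|_2^2}{Dn}.$$

Thus $E_j=\mathbb E\|w^{(j)}-c\|_2^2$ satisfies $E_0\le1$ and

$$E_j\le\frac{24qB^2}D\,E_{j-1}+2\cdot2^{-j(2\alpha+1)}.$$

Choose an integer $D\ge24qB^2\,2^{2\alpha+2}$. Induction gives $E_j\le4\cdot2^{-j(2\alpha+1)}$. The first $J$ stages use fewer than $2D\cdot2^J$ samples, so stopping at the last stage that fits within $m$ samples proves the theorem. ∎
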